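\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hl}{\widehat{\boldsymbol{\ell}}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Vio}{\mathrm{Violation}_T}
\newcommand{\Var}{\mathrm{Variation}_T}

\begin{document}

\title{The Exact Constraint Violation of\\ Lagrangian Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Violation of Lagrangian Exponential Weights}
\institute{}
\maketitle

\begin{abstract}
In constrained regret minimization, a learner collects adversarial rewards and has to meet an unknown stochastic constraint on average. The Lagrangian exponentially weighted average (LEWA) algorithm of Mahdavi, Yang and Jin has regret $O(\sqrt T)$ and violation $O(T^{3/4})$. Later work reduced the violation by changing the algorithm. We ask how much LEWA itself violates the constraint when some action satisfies it with margin $\rho$. The answer is $\Theta(\min\{T^{3/4},T^{2/3}\rho^{-1/3}\})$. No tuning brings both measures down to $\sqrt T$: at a fixed margin, the best violation compatible with regret $O(T^\beta)$, $1/2\le\beta<3/4$, is $\Theta(T^{1-2\beta/3})$. We then show that the defect can be removed without touching the exponential weights, by giving the multiplier a barrier update. For $K$-armed bandits the same update yields regret $O(\sqrt{KT})$ and violation $O(\sqrt{KT}/\rho)$, with no logarithmic factors and no knowledge of $\rho$.
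\end{abstract}

\section{Introduction}

Many repeated decisions have to earn reward while meeting a requirement on average. A transmitter has a power budget, and a bidder has a target return on its spending. The usual way to handle such a requirement is to put a price on it. A standard online learner~\cite{CL} is run on the priced rewards, and the price, or Lagrange multiplier, goes up whenever the requirement is missed.

The Lagrangian exponentially weighted average (LEWA) algorithm of Mahdavi, Yang and Jin~\cite{MYJ} is the plainest method of this kind. It couples exponential weights with a gradient step on the multiplier. Over $T$ rounds its regret is $O(\sqrt T)$ and its violation of the constraint is $O(T^{3/4})$. The second bound uses only that the regret is at least $-T$, and its authors remark that this is crude. For strictly feasible problems they refine it in terms of the variation of the rewards, but the worst case remains $T^{3/4}$.

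It is natural to expect that strict feasibility should do more. If exponential weights are replaced by projected gradient steps, a strictly feasible point keeps the multiplier bounded in expectation, and the violation is $O(\sqrt T)$~\cite{YNW}. This leads to our question: \emph{when a strictly feasible action exists, how much does LEWA really violate the constraint?}

The exponent turns out to be neither $3/4$ nor $1/2$, but $2/3$. To see where it comes from, let $\eta\approx T^{-1/2}$ be the step size, and suppose that a safe action satisfies the constraint with margin $\rho$. Exponential weights never forget, so the adversary can put the safe action about $T$ units of reward behind. That action comes back only when the multipliers add up to $T/\rho$. In the meantime the adversary can raise the multiplier to $v$ in about $v^2/\eta$ rounds, during which the multipliers add up to $v^3/\eta$. So $v$ can reach $(\eta T/\rho)^{1/3}$, and the violation can reach $v/\eta\approx T^{2/3}\rho^{-1/3}$. To prove that no adversary does better, we compare the learner with its own earlier decisions and average the resulting inequalities.

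In this paper we 1) determine the worst-case violation of LEWA, up to constants, as a function of the horizon and the margin, and also as a function of the variation; 2) determine its trade-off between regret and violation over all constant step sizes; 3) show that a barrier update of the multiplier alone restores $O(\sqrt T)$ violation, and that a very steep multiplier is necessary for this; 4) use that update to remove the logarithmic factors from the known bandit bounds at any fixed margin.\\

\noindent\textbf{Notations.} Vectors are bold, and $p^t_i$ is the $i$th coordinate of $\bp_t$. We write $[K]=\{1,\dots,K\}$, $\Delta$ for the probability simplex on $[K]$, $\mathbf 1$ for the all-ones vector, $\circ$ for the coordinatewise product, and $[x]_+=\max\{x,0\}$. Relative entropy is denoted by $\KL$.

\section{Statement of the Problem}

An instance consists of reward vectors $\br_1,\dots,\br_T\in[0,1]^K$ fixed in advance, a known threshold $c_0\in[0,1]$, and i.i.d.\ constraint vectors $\bc_t\in[0,1]^K$ with unknown mean $\bc$. We assume $K,T\ge2$. In round $t$ the learner chooses $\bp_t\in\Delta$ and draws an action $i_t$ from it. With \emph{full information} it then sees $\br_t$ and $\bc_t$. With \emph{bandit} feedback it sees only their $i_t$th coordinates.

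It is convenient to work with the shortfalls $\ba_t=c_0\mathbf 1-\bc_t$ and their mean $\ba=c_0\mathbf 1-\bc$. A decision $\bq\in\Delta$ is feasible if $\bq^\top\ba\le0$. The two measures of performance are
\[
\Reg=\max_{\bq\text{ feasible}}\E\sum_{t=1}^T(\bq-\bp_t)^\top\br_t,
\qquad
\Vio=\E\Big(\Big[\sum_{t=1}^T\bp_t^\top\ba\Big]_+\Big).
\]
The \emph{margin} of an instance is $\max_ic_i-c_0$. For a given algorithm, $R_T(\rho)$ and $V_T(\rho)$ denote the suprema of $\Reg$ and $\Vio$ over instances with margin at least $\rho\ge0$. As in~\cite{MYJ}, we set $\Var=\sum_t\|\br_t-\bar\br\|_\infty$, where $\bar\br$ is the average reward vector.

Our aim is to find $V_T(\rho)$ for LEWA, and to find what must be changed to make it $O(\sqrt T)$.

\section{Related Works}

Mannor, Tsitsiklis and Yu~\cite{MTY} showed that the best feasible decision in hindsight cannot be matched when the constraints are adversarial as well. LEWA~\cite{MYJ} treats stochastic constraints. For fixed convex constraints, the related gradient methods of~\cite{MJY,JHA} have regret $O(T^\beta)$ and violation $O(T^{1-\beta/2})$ for $\beta\ge1/2$.

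One line of later work uses strict feasibility to bound the multiplier. It needs a primal learner that can return quickly to the safe action. Yu, Neely and Wei~\cite{YNW} use projected gradient steps and obtain $O(\sqrt T)$ for both measures, with constants that are polynomial in $K$ on the simplex. Wei, Yu and Neely~\cite{WYN} mix exponential weights with the uniform distribution in every round, and obtain regret $O(\sqrt T\ln K)$ and violation $O(\sqrt T\ln(KT))$. The frameworks of~\cite{CCK,BCC} require small regret on every interval, a property called weak adaptivity.

The closest negative result is an example of Bernasconi, Castiglioni and Celli~\cite{BCC}, in which a pair of no-regret algorithms fails to achieve sublinear violation. Our hard instance shares with it the idea of withholding reward from the safe action. That example uses time-varying constraints and gives no rate for LEWA.

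A second line dispenses with the margin. Optimistic estimates of the constraint give, for bandits and with probability $1-\epsilon$, regret $O(\sqrt{KT\ln(K/\epsilon)})$ and violation $O(\sqrt{KT\ln(KT/\epsilon)})$~\cite{BCCF}. Building on the exponential multipliers of Sinha and Vaze~\cite{SV}, Yu, Lee and Lee~\cite{YLL} obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\ln T)$ for stochastic convex constraints. Aggarwal~\cite{Agg} reduces the violation to $O(\sqrt{T\ln T})$, and shows under Gaussian noise that this is optimal when no margin is assumed. These bounds are preferable to our Theorems~\ref{thm:barrier} and~\ref{thm:bandit} when the margin is very small. At a fixed margin our bounds on both measures have the order of the unconstrained minimax regret, in $K$ as well as in $T$.

All of these algorithms replace the primal update of LEWA. We know of no earlier improvement of the worst-case $T^{3/4}$ bound for LEWA itself, and of no matching lower bound.

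\section{Full Information Violation of LEWA}

Figure~\ref{fig:lewa} shows LEWA with a separate step size $\mu$ for the multiplier. We allow any $\eta,\mu>0$ and $0\le\delta\le1/\mu$. The \emph{original tuning} of~\cite{MYJ} is
\[
\eta=\mu=\tfrac23\sqrt{\ln K/T},\qquad\delta=\eta/2 .
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{LEWA} ($\eta$, $\mu$, $\delta$)\\
initialize: $\bw_1=\mathbf 1$, $\lambda_1=0$\\
\textbf{iterate} $t=1,\dots,T$\\
\hspace*{1.5em}Play $\bp_t=\bw_t/\sum_jw^t_j$, observe $\br_t$ and $\bc_t$, and set $y_t=\bp_t^\top\ba_t$\\
\hspace*{1.5em}$\bw_{t+1}=\bw_t\circ\exp(\eta(\br_t+\lambda_t\bc_t))$\\
\hspace*{1.5em}$\lambda_{t+1}=[\lambda_t+\mu(y_t-\delta\lambda_t)]_+$\\
\textbf{end iterate}
\end{minipage}}
\caption{The algorithm of~\cite{MYJ}, which is the case $\mu=\eta$}
\label{fig:lewa}
\end{figure}

Our main theorem is the following.

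\begin{theorem}\label{thm:main}
Fix $K\ge4$. As $T\to\infty$, LEWA with the original tuning satisfies
\[
V_T(\rho)=\Theta\Big(\min\big\{T^{3/4},\;T^{2/3}\rho^{-1/3}\big\}\Big),
\]
uniformly in $\rho\in[0,1/2]$. The upper bound holds for every fixed $K\ge2$. The lower bound holds even when $\bc_t=\bc$ for all $t$.
\end{theorem}

Thus the bound of~\cite{MYJ} is tight exactly when the margin is $O(T^{-1/4})$. The proof rests on three lemmas. The first is the primal-dual calculation of~\cite{MYJ}, started from an arbitrary round.

\begin{lemma}\label{lem:interval}\textnormal{[Interval Inequality]}
Let $\delta=\eta/2$ and $\eta\le\mu\le1$. For all $\bq\in\Delta$ and $1\le s\le t\le T+1$,
\begin{align}
\frac{\lambda_t^2-\lambda_s^2}{2\mu}&\le\frac{\KL(\bq\|\bp_s)}{\eta}
+\sum_{u=s}^{t-1}\Big((\bp_u-\bq)^\top\br_u+\lambda_u\bq^\top\ba_u-\frac\eta4\lambda_u^2+\mu\Big),\label{eq:energy}\\
\sum_{u=s}^{t-1}y_u&\le\frac{\lambda_t}{\mu}+\delta\sum_{u=s}^{t-1}\lambda_u .\label{eq:queue}
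\end{align}
\end{lemma}

\begin{proof}
The distribution $\bp_{u+1}$ is proportional to $\bp_u\circ\exp(\eta\bg)$, where $\bg=\br_u-\lambda_u\ba_u$. The entries of $\bg$ lie in an interval of length $1+\lambda_u$. By Hoeffding's lemma and $(1+\lambda_u)^2\le2(1+\lambda_u^2)$,
\begin{align*}
\frac{\KL(\bq\|\bp_{u+1})-\KL(\bq\|\bp_u)}{\eta}
&=\frac1\eta\ln\sum_ip^u_ie^{\eta g_i}-\bq^\top\bg\\
&\le(\bp_u-\bq)^\top\br_u-\lambda_uy_u+\lambda_u\bq^\top\ba_u+\frac\eta4(1+\lambda_u^2).
\end{align*}
Since $c_0-1\le y_u\le c_0$, induction gives $\delta\lambda_u\le c_0$, and so $|y_u-\delta\lambda_u|\le1$. Squaring the update of the multiplier yields
\[
\frac{\lambda_{u+1}^2-\lambda_u^2}{2\mu}\le\lambda_uy_u-\frac\eta2\lambda_u^2+\frac\mu2 .
\]
Add the two displays, sum over $u$, and drop $\KL(\bq\|\bp_t)\ge0$ to get~\eqref{eq:energy}. Summing $\lambda_{u+1}\ge\lambda_u+\mu(y_u-\delta\lambda_u)$ gives~\eqref{eq:queue}. \qed
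\end{proof}

For a fixed feasible $\bq$, taking expectations in~\eqref{eq:energy} over the whole horizon gives
\begin{equation}\label{eq:expect}
\E\Big[\frac{\lambda_{T+1}^2}{2\mu}+\frac\eta4\sum_{t=1}^T\lambda_t^2\Big]
\le\E\sum_{t=1}^T(\bp_t-\bq)^\top\br_t+\frac{\ln K}{\eta}+\mu T .
\end{equation}
In particular, $\Reg\le(\ln K)/\eta+\mu T$.

On a short interval, \eqref{eq:energy} says little about the safe action, because its relative entropy term can be of order $T$. That term vanishes, however, for $\bq=\bp_s$. The decision $\bp_s$ may be infeasible, but by~\eqref{eq:queue} it is nearly feasible on average over $s$. The next lemma uses this. Taking an earlier iterate as the comparator is a device from the last-iterate analysis of stochastic gradient descent~\cite{SZ}.

\begin{lemma}\label{lem:upper}\textnormal{[Cube Root Bound]}
Let the margin be at least $\rho>0$, and put $L=4\ln T$ and $D=(\ln K+L)/\eta$. Suppose that $\delta=\eta/2$, $\eta\le\mu\le1/L$ and $D\le\min\{T,(T^2/\mu)^{1/3}\}$. Then, with probability at least $1-3/T^2$,
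\[
\sum_{t=1}^T\bp_t^\top\ba\le8\Big(\frac{T}{\rho\mu^2}\Big)^{1/3}+\frac{3\eta T}{\rho}+\sqrt{2T\ln T}.
\]
\end{lemma}

\begin{proof}
We first control the noise. Let $\bq^\circ$ be a vertex of $\Delta$ with $\ba^\top\bq^\circ\le-\rho$. For a decision $\bq$ that is determined before round $s$, put
\[
Z_t=\sum_{u=s}^{t-1}\Big(\lambda_u\bq^\top(\ba_u-\ba)-\frac\eta4\lambda_u^2\Big).
\]
By Hoeffding's lemma, $\exp(2\eta Z_t)$ is a supermartingale. By Ville's maximal inequality, $\max_tZ_t\le L/(2\eta)$ except with probability $e^{-L}$. We use this for the pairs $(s,\bq)=(s,\bp_s)$ with $s\in[T]$, and for $(1,\bq^\circ)$. Also, for each $s<t$, the Azuma--Hoeffding inequality gives
\[
\sum_{u=s}^{t-1}(\bp_u^\top\ba-y_u)\le\sqrt{(t-s)L/2}
\]
except with probability $e^{-L}$. These are at most $3T^2$ events. From now on we assume that all of them hold, which has probability at least $1-3/T^2$.

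Since $(\bp_u-\bq)^\top\br_u+\mu\le2$, inequality~\eqref{eq:energy} gives
\begin{align}
\frac{\lambda_t^2}{2\mu}+\rho\sum_{u<t}\lambda_u&\le2(t-1)+D,\label{eq:safe}\\
\frac{\lambda_t^2-\lambda_s^2}{2\mu}&\le2(t-s)+D+(\bp_s^\top\ba)\sum_{u=s}^{t-1}\lambda_u .\label{eq:self}
\end{align}
By~\eqref{eq:safe}, $\sum_{u\le T}\lambda_u\le\Lambda:=3T/\rho$. Let $Q=\max_{t\le T+1}\lambda_t/\mu$. By~\eqref{eq:queue}, every interval $I\subseteq[T]$ satisfies
\begin{equation}\label{eq:window}
\sum_{s\in I}\bp_s^\top\ba\le Q+\delta\Lambda+\sqrt{|I|L/2}.
\end{equation}
The lemma follows from~\eqref{eq:window} with $I=[T]$ once we show that
\begin{equation}\label{eq:claim}
Q\le\max\big\{\delta\Lambda,\;5(\Lambda/\mu^2)^{1/3}\big\}.
\end{equation}

Suppose that~\eqref{eq:claim} fails. Choose $t$ with $\lambda_t=\mu Q$, and let $n=\lfloor\mu Q^2/8\rfloor$. As $\Lambda\ge3T$, we have $\mu Q^2/8>6(T^2/\mu)^{1/3}\ge6\max\{D,1\}$. Hence $n\ge\mu Q^2/10$ and $n\ge D+1$. By~\eqref{eq:safe}, $2(t-1)\ge4n-D\ge3n$, so $t-n\ge1$.

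Average~\eqref{eq:self} over $s=t-n,\dots,t-1$ and exchange the order of summation:
\[
\frac{\mu Q^2}{2}\le(n+1+D)+\frac1n\sum_{s=t-n}^{t-1}\frac{\lambda_s^2}{2\mu}
+\frac1n\sum_{u=t-n}^{t-1}\lambda_u\sum_{s=t-n}^{u}\bp_s^\top\ba .
\]
The first term on the right is at most $2n\le\mu Q^2/4$. The second is at most $Q\Lambda/(2n)$. In the third, \eqref{eq:window} bounds each inner sum by $9Q/4$, because $\delta\Lambda\le Q$ and $nL/2\le\mu LQ^2/16\le Q^2/16$. Therefore
\[
\frac{\mu Q^2}{4}\le\frac{3Q\Lambda}{n}\le\frac{30\Lambda}{\mu Q}.
\]
This gives $Q^3\le120\Lambda/\mu^2$, which contradicts $Q^3>125\Lambda/\mu^2$. \qed
\end{proof}

The lower bound applies to more general multipliers. We say that a rule for choosing $\lambda_t$ has \emph{envelope} $\phi$ if it always satisfies
\[
0\le\lambda_t\le\phi\Big(\sum_{u<t}[y_u]_+\Big),
\]
where $\phi:[0,\infty)\to[0,\infty]$ is nondecreasing and $\phi(x)\le x$ for $x\le1$.

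\begin{lemma}\label{lem:lower}\textnormal{[Hard Instance]}
Run the weight update of Fig.~\ref{fig:lewa} with any multiplier rule of envelope $\phi$. Let $4\le K\le T$, $0<\rho\le1/2$ and $v\ge1/(2\rho)$. Let $n$ be an integer such that
\[
\eta(n-1)\ge4\ln T,\qquad16\rho nv\le T,\qquad\phi\Big(1+\frac{3n}{4v}\Big)\le v .
\]
Then there is an instance with margin $\rho$, with $\bc_t=\bc$ for all $t$, and with $\Var\le8n$, on which $\Vio\ge n/(12v)-1$.
\end{lemma}

\begin{proof}
The hypotheses imply $2\le n\le T/8$. Put $\varepsilon=1/(4v)\le\rho/2$ and $\kappa=e^{-\eta(n-1)}\le T^{-4}$. Take $c_0=1/2$ and
\[
\ba=(-\rho,\;\rho-\varepsilon,\;\varepsilon,\;0,\dots,0).
\]
Action 3 has reward 1 in the rounds $t>n$. Action 4 has reward 1 in the rounds $t\le T-3n$. All other rewards are 0. The reward vector takes one and the same value in all but $4n$ rounds, and $\bar\br$ is within $4n/T$ of that value, so $\Var\le8n$.

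Write $G^t_i=\sum_{u<t}r^u_i$ and $\Lambda_t=\sum_{u<t}\lambda_u$. Then
\begin{equation}\label{eq:odds}
p^t_i/p^t_4=\exp\big(\eta(G^t_i-G^t_4-a_i\Lambda_t)\big).
\end{equation}

\emph{Rounds $t\le n$.} While the multiplier stays at zero, actions 1, 2 and 3 have equal weights. Their shortfalls sum to zero. By induction, $\lambda_t=y_t=0$ throughout these rounds.

After round $n$ we have $G^t_4\ge n$. An action $i\notin\{1,3,4\}$ has no reward and has $a_i\ge0$. So $p^t_i\le\kappa p^t_4$ for every such action and every $t>n$.

\emph{Rounds $n<t\le T-3n$.} Here $G^t_3=G^t_4-n$, so $p^t_3\le\kappa$ and $y_t\le\kappa$. The envelope gives $\lambda_t\le T\kappa$. Hence the multipliers of these rounds sum to at most 1, and \eqref{eq:odds} gives $p^t_1\le\kappa p^t_4$.

\emph{Rounds $t>T-3n$.} Here $y_t\le\varepsilon+\kappa$, so $\sum_{u<t}[y_u]_+\le1+3n\varepsilon$. The envelope gives $\lambda_t\le v$, and hence $\Lambda_t\le1+3nv$. Consequently
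\[
G^t_4-\rho\Lambda_t\ge T-3n-1-3T/16\ge n-1,
\]
and once more $p^t_1\le\kappa p^t_4$. In the last $n$ rounds we also have $G^t_3-G^t_4\ge n$ and $\varepsilon\Lambda_t\le1/4+3n/4\le n$, so $p^t_3\ge p^t_4$. The actions other than 3 and 4 have total probability at most $K\kappa p^t_4\le p^t_4$. Thus $p^t_3\ge1/3$ in the last $n$ rounds.

Only action 1 has a negative shortfall. It follows that
$\sum_ty_t\ge\varepsilon n/3-T\kappa\ge n/(12v)-1$. \qed
\end{proof}

If $\mu\le\bar\mu\le1/4$, then LEWA has envelope $\phi(x)=\bar\mu x$, whatever $\delta$ is. Suppose that
\begin{equation}\label{eq:cond}
\frac1{2\rho}\le v\le\Big(\frac{\bar\mu T}{16\rho}\Big)^{1/3}
\qquad\text{and}\qquad
\eta\Big(\frac{v^2}{\bar\mu}-2\Big)\ge4\ln T .
\end{equation}
Then $n=\lfloor v^2/\bar\mu\rfloor$ meets the three conditions of Lemma~\ref{lem:lower}, the last one because $\bar\mu+3v/4\le v$. We obtain an instance of margin $\rho$ with
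\begin{equation}\label{eq:lb}
\Vio\ge\frac{v}{12\bar\mu}-2,\qquad\Var\le\frac{8v^2}{\bar\mu}.
\end{equation}

\begin{proof}\textnormal{[of Theorem~\ref{thm:main}]}
For large $T$ the original tuning meets the hypotheses of Lemma~\ref{lem:upper}. The exceptional event adds at most $3/T$ to $\Vio$. If $\rho\ge T^{-1/4}$, each of the three terms in the lemma is $O(T^{2/3}\rho^{-1/3})$. If $\rho<T^{-1/4}$, we use the bound $O(T^{3/4})$ of~\cite{MYJ}, whose derivation is recalled in Appendix~\ref{app:var}.

For the lower bound, let $\rho'=\max\{\rho,\sqrt{2/(\eta T)}\}$, $\bar\mu=\eta$ and $v=(\eta T/(16\rho'))^{1/3}$. Then $v\ge1/(2\rho')$ and $v^2=\Omega(T^{1/3})$. So for large $T$, \eqref{eq:cond} holds with $\rho'$ in place of $\rho$. By~\eqref{eq:lb},
\[
V_T(\rho)\ge V_T(\rho')=\Omega\big(T^{2/3}(\rho')^{-1/3}\big).
\]
Since $\sqrt{2/(\eta T)}=\Theta(T^{-1/4})$, this is the stated rate. \qed
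\end{proof}

\begin{remark}\label{rem:var}
The same lemmas settle the variation bound of~\cite[Remark~1]{MYJ}. Fix $K\ge4$ and $\rho\in(0,1/2]$, and let $\sqrt T\ln^2T\le W\le T$. Over instances with margin at least $\rho$ and $\Var\le W$, the worst violation under the original tuning is
\[
\Theta\big(\min\{T^{1/4}\sqrt W,\;T^{2/3}\}\big).
\]
That bound is therefore tight up to $W=T^{5/6}$, and further variation is of no use to the adversary. The proof is in Appendix~\ref{app:var}.
\end{remark}

\subsection{Arbitrary Step Sizes}

A larger $\mu$ brings the safe action back sooner. It also makes the multiplier respond to noise, which costs regret. The next theorem gives the exact trade-off.

\begin{theorem}\label{thm:steps}
Fix $K\ge4$, $\rho\in(0,1/6]$ and $\beta\in[1/2,3/4)$. With $\eta=T^{-1/2}$, $\mu=T^{\beta-1}$ and $\delta=\eta/2$, LEWA satisfies
\[
R_T(\rho)=O(T^\beta)\qquad\text{and}\qquad V_T(\rho)=O(T^{1-2\beta/3}).
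\]
Conversely, let $\eta,\mu,\delta$ depend arbitrarily on $T$, $K$ and $\rho$. If $R_T(\rho)=O(T^\beta)$, then $V_T(\rho)=\Omega(T^{1-2\beta/3})$.
\end{theorem}

In particular, the smallest value of $\max\{R_T(\rho),V_T(\rho)\}$ over all tunings is $\Theta(T^{3/5})$.

\begin{proof}
The upper bounds follow from~\eqref{eq:expect} and Lemma~\ref{lem:upper}. For the converse, we use two instances with $c_0=1/2$ to restrict the step sizes.

In the first, $\bc_t=\mathbf 1$, one action always has reward 1, and the others have reward 0. The regret in round $t$ is at least $1/(1+e^{\eta(t-1)})$. So $R_T(\rho)\ge\frac14\min\{T,1/\eta\}$, which forces $\eta=\Omega(T^{-\beta})$.

In the second, let the $\xi_t$ be independent and uniform on $\{-1/3,1/3\}$. Set $a^t_K=\xi_t$, and $a^t_i=\xi_t-1/6$ for $i<K$. The margin is $1/6$, and action $K$ is feasible. Give action $K$ the reward $g=\min\{\mu,1\}/144$ in every round, and give the others reward 0. Then
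\[
\ln(p^t_1/p^t_K)=\eta\sum_{u<t}(\lambda_u/6-g).
\]
Whenever $\xi_u=1/3$, we have $y_u\ge1/6$ and hence $\lambda_{u+1}\ge\mu/6$. Let $t\ge3$. With probability at least $1/2$, at least half of $\xi_1,\dots,\xi_{t-2}$ are positive. In that case
\[
\sum_{u<t}\lambda_u/6\ge\mu(t-2)/72\ge g(t-1),
\]
and so $p^t_K\le1/2$. Therefore $R_T(\rho)\ge g(T-2)/4$. For large $T$ this forces $\mu\le\bar\mu:=CT^{\beta-1}$ with a constant $C$.

Now take $v=(\bar\mu T/(16\rho))^{1/3}=\Theta(T^{\beta/3})$. We have $\eta(v^2/\bar\mu-2)=\Omega(T^{1-4\beta/3})$, so~\eqref{eq:cond} holds for large $T$. By~\eqref{eq:lb}, $V_T(\rho)=\Omega(v/\bar\mu)=\Omega(T^{1-2\beta/3})$. \qed
\end{proof}

\subsection{A Barrier Multiplier}

Lemma~\ref{lem:lower} also tells us what a better multiplier must look like. Fix $K\ge4$, $\rho\in(0,1/2]$ and $C\ge1$, and keep the original $\eta$. If a rule with envelope $\phi$ achieves $V_T(\rho)\le C\sqrt T$, then for large $T$
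\begin{equation}\label{eq:steep}
\phi(20C\sqrt T)>\frac{T^{1/4}}{\sqrt{384C\rho}} .
\end{equation}
Indeed, call the right side $v$ and let $n=\lfloor24Cv\sqrt T\rfloor$. If~\eqref{eq:steep} failed, the lemma would give a violation of at least $2C\sqrt T-2$. So even an exponential multiplier, with envelope $e^{x/\sqrt T}-1$, rises too slowly.

We therefore give the multiplier a pole. For $0<\gamma\le1/4$, define
\begin{equation}\label{eq:barrier}
z_1=1,\qquad\lambda_t=\frac1{z_t}-1,\qquad
z_{t+1}=\min\big\{1,\;z_t-\gamma(y_t-4\gamma\lambda_t)\big\}.
\end{equation}
\textbf{BarrierLEWA}$(\eta,\gamma)$ is the algorithm of Fig.~\ref{fig:lewa} with this rule for $\lambda_t$. The damping term is that of~\cite{MYJ}. The step is mirror descent with the logarithmic barrier $-\ln(1+\lambda)$, a regularizer familiar from bandit learning~\cite{FLLST}. Multipliers with a pole go back to barrier methods in optimization; see~\cite{Pol}.

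\begin{theorem}\label{thm:barrier}
Let $T\ge4\ln K$, $\eta=\frac23\sqrt{\ln K/T}$ and $\gamma=\eta/8$. For every $\rho>0$, BarrierLEWA satisfies
\[
R_T(\rho)\le2\sqrt{T\ln K}\qquad\text{and}\qquad V_T(\rho)\le\frac{\sqrt{T\ln K}}{\rho}+15\sqrt T .
\]
\end{theorem}

The weights are updated exactly as in~\cite{MYJ}, and $\rho$ is not an input. The theorem follows from a lemma that asks the primal learner only for a regret bound over the whole horizon.

\begin{lemma}\label{lem:barrier}\textnormal{[Barrier Inequality]}
Let the margin be at least $\rho>0$. Let $y_t\in[c_0-1,c_0]$ have conditional mean $\bp_t^\top\ba$ given the past. Then~\eqref{eq:barrier} defines bounded nonnegative multipliers. Suppose that, for every fixed $\bq\in\Delta$,
\begin{equation}\label{eq:primal}
\E\sum_{t=1}^T(\bq-\bp_t)^\top(\br_t+\lambda_t\bc_t)\le B+\gamma\,\E\sum_{t=1}^T(1+\lambda_t)^2 .
\end{equation}
Then, with $\bar R=B+4\gamma T$,
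\[
\Reg\le\bar R\qquad\text{and}\qquad\Vio\le\frac1\gamma+\frac{4\gamma(T+\bar R)}{\rho}+\frac{\sqrt T}2 .
\]
\end{lemma}

\begin{proof}
Put $d_t=y_t-4\gamma\lambda_t$ and $z_*=4\gamma/(c_0+4\gamma)\in[2\gamma,1]$. The map
\[
h(z)=z-\gamma c_0+4\gamma^2(1/z-1)
\]
is nondecreasing for $z\ge2\gamma$ and fixes $z_*$. Since $z_t-\gamma d_t\ge h(z_t)$, induction gives $z_*\le z_t\le1$. Equivalently, $0\le4\gamma\lambda_t\le c_0$. Thus $|d_t|\le1$, and $x_t=\gamma d_t/z_t$ satisfies $|x_t|\le1/2$.

Let $\Phi(z)=(z-1-\ln z)/\gamma$. This function is nonnegative and vanishes at 1, so the truncation in~\eqref{eq:barrier} cannot increase it. Using $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, we get
\[
\Phi(z_{t+1})-\Phi(z_t)\le-d_t+\frac{x_t+x_t^2}{\gamma}\le\lambda_td_t+\gamma(1+\lambda_t)^2 .
\]
Summing over $t$ gives
\[
\sum_t\lambda_ty_t\ge\sum_t\big(4\gamma\lambda_t^2-\gamma(1+\lambda_t)^2\big).
\]
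As $\lambda_t$ and $\bp_t$ are determined before round $t$, we have
$\E[\lambda_t(\bq-\bp_t)^\top\bc_t]=\E[\lambda_ty_t]-(\bq^\top\ba)\,\E\lambda_t$.
Substitute these two facts into~\eqref{eq:primal} and use $2(1+\lambda)^2-4\lambda^2\le4$. The result is
\[
\E\sum_t(\bq-\bp_t)^\top\br_t-(\bq^\top\ba)\,\E\sum_t\lambda_t\le\bar R .
\]
For feasible $\bq$ this is the regret bound. For a $\bq$ with $\bq^\top\ba\le-\rho$ it gives $\E\sum_t\lambda_t\le(T+\bar R)/\rho$.

Finally, $0<z_{T+1}\le1-\gamma\sum_td_t$, so $\sum_ty_t\le1/\gamma+4\gamma\sum_t\lambda_t$. The sum $\sum_t(\bp_t^\top\ba-y_t)$ is a martingale with variance at most $T/4$, so its mean absolute value is at most $\sqrt T/2$. The violation bound follows. \qed
\end{proof}

\begin{proof}\textnormal{[of Theorem~\ref{thm:barrier}]}
Hoeffding's lemma, applied as in Lemma~\ref{lem:interval}, gives~\eqref{eq:primal} with $B=(\ln K)/\eta$ and $\gamma=\eta/8$. Then $\bar R=\frac{11}6\sqrt{T\ln K}\le T$. The violation is at most
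\[
12\sqrt{T/\ln K}+\frac{2\sqrt{T\ln K}}{3\rho}+\frac{\sqrt T}2,
\]
which is within the stated bound because $K\ge2$. \qed
\end{proof}

\section{Bandit Regret Minimization with a Barrier Multiplier}

Since Lemma~\ref{lem:barrier} needs no regret bound on subintervals, we can use a minimax optimal bandit algorithm as it stands. We take the implicitly normalized forecaster of Audibert and Bubeck~\cite{AB}, in its Tsallis entropy form~\cite{ZS}. The resulting algorithm is shown in Fig.~\ref{fig:bandit}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{BarrierINF} ($\eta$, $\gamma$)\\
initialize: $z_1=1$, $\lambda_1=0$\\
\textbf{iterate} $t=1,\dots,T$\\
\hspace*{1.5em}Let $\bp_t$ maximize $F_t(\bp)=\frac2\eta\sum_i\sqrt{p_i}-\sum_{u<t}\bp^\top\hl_u$ over $\Delta$\\
\hspace*{1.5em}Draw $i_t$ from $\bp_t$ and observe $r^t_{i_t}$ and $c^t_{i_t}$\\
\hspace*{1.5em}Set $\widehat\ell^{\,t}_{i_t}=\big(1-r^t_{i_t}+\lambda_t(1-c^t_{i_t})\big)/p^t_{i_t}$, and $\widehat\ell^{\,t}_i=0$ for $i\ne i_t$\\
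\hspace*{1.5em}Update $z_{t+1}$ and $\lambda_{t+1}$ by~\eqref{eq:barrier} with $y_t=c_0-c^t_{i_t}$\\
\textbf{end iterate}
\end{minipage}}
\caption{The barrier multiplier under bandit feedback}
\label{fig:bandit}
\end{figure}

\begin{theorem}\label{thm:bandit}
Let $T\ge32K$, $\eta=1/\sqrt{2T}$ and $\gamma=\eta\sqrt K$. For every $\rho>0$, BarrierINF satisfies
\[
R_T(\rho)\le4\sqrt{2KT}\qquad\text{and}\qquad V_T(\rho)\le\frac{4\sqrt{2KT}}{\rho}+\frac32\sqrt T .
\]
\end{theorem}

\begin{proof}
We verify~\eqref{eq:primal} by the standard argument for this forecaster. The maximizer $\bp_t$ has positive coordinates, so first-order optimality gives, for $\bp\in\Delta$,
\[
F_t(\bp)=F_t(\bp_t)-\sum_i\frac{x_i^2}{\eta\sqrt{p^t_i}},\qquad\text{where }x_i=\sqrt{p^t_i}-\sqrt{p_i}.
\]
We have $p^t_i-p_i\le2x_i\sqrt{p^t_i}$ and $\widehat\ell^{\,t}_i\ge0$. Maximizing over each $x_i$ separately gives
\[
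\max_{\bp\in\Delta}F_{t+1}(\bp)\le F_t(\bp_t)-\bp_t^\top\hl_t+\eta\sum_i(p^t_i)^{3/2}(\widehat\ell^{\,t}_i)^2 .
\]
Now sum over $t$, and use $F_1(\bp_1)=2\sqrt K/\eta$ and $F_{T+1}(\bq)\ge-\sum_t\bq^\top\hl_t$. We obtain
\[
\sum_t(\bp_t-\bq)^\top\hl_t\le\frac{2\sqrt K}{\eta}+\eta\sum_t\sum_i(p^t_i)^{3/2}(\widehat\ell^{\,t}_i)^2 .
\]
Over the draw of $i_t$, the $t$th term on the left has mean $(\bq-\bp_t)^\top(\br_t+\lambda_t\bc_t)$. The $t$th inner sum on the right has mean at most $(1+\lambda_t)^2\sum_i\sqrt{p^t_i}\le\sqrt K(1+\lambda_t)^2$.

Thus~\eqref{eq:primal} holds with $B=2\sqrt K/\eta$ and $\gamma=\eta\sqrt K\le1/8$. Lemma~\ref{lem:barrier} applies with $\bar R=4\sqrt{2KT}\le T$ and $1/\gamma\le\sqrt T$, and gives both bounds. \qed
\end{proof}

Regret $\Omega(\sqrt{KT})$ is unavoidable even when every action is feasible~\cite{ACFS}. At a fixed margin, the larger of the two measures is therefore minimax optimal up to a constant factor.

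\section{Conclusions and Future Works}

At a fixed margin, LEWA violates its constraint by $\Theta(T^{2/3})$ in the worst case, and no choice of constant step sizes brings both regret and violation below order $T^{3/5}$. The cause is that a linear multiplier takes too long to recall a safe action that has fallen far behind. Earlier methods avoid this by changing the primal learner. A barrier multiplier removes the problem from the dual side, and gives bounds of the optimal order with full information and with bandit feedback.

Several questions remain. Our hard instance has four actions and a constraint vector that depends on $T$. We have not determined the rate for fewer actions, or for a constraint vector that stays fixed as $T$ grows. We also do not know whether the factor $1/\rho$ in Theorem~\ref{thm:barrier} is necessary when the exponential weights are left unchanged.

\appendix

\section{Tightness of the Variation Bound}\label{app:var}

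We use the original tuning. The upper bounds in terms of $T^{3/4}$ and of the variation are due to~\cite{MYJ}; we derive them here for completeness. Let $M$ be the right side of~\eqref{eq:expect} for a feasible $\bq$. By~\eqref{eq:queue}, the martingale estimate at the end of Lemma~\ref{lem:barrier}, and the Cauchy--Schwarz inequality,
\begin{align}
\Vio&\le\E\Big[\frac{\lambda_{T+1}}{\eta}+\frac\eta2\sum_t\lambda_t\Big]+\frac{\sqrt T}2\nonumber\\
&\le\sqrt{2M/\eta}+\sqrt{\eta TM}+\frac{\sqrt T}2
=O\big(T^{1/4}\sqrt M+\sqrt T\big).\label{eq:app}
\end{align}
Since $M=O(T)$, this gives $\Vio=O(T^{3/4})$ on every feasible instance.

Now let the margin be at least $\rho>0$ and let $\Var\le W$. Choose a feasible $\bq$ that maximizes $\bq^\top\bar\br$. By linear programming duality there is a $\nu\ge0$ such that
\[
(\bp-\bq)^\top\bar\br\le\nu\,\bp^\top\ba\qquad\text{for all }\bp\in\Delta .
\]
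Taking for $\bp$ the safe action shows that $\nu\le1/\rho$. Therefore
\[
M\le2W+\Vio/\rho+O(\sqrt T).
\]
Substituting this into~\eqref{eq:app} and solving gives $\Vio=O(T^{1/4}\sqrt W+\sqrt T/\rho)$. Together with Theorem~\ref{thm:main}, this proves the upper bound in Remark~\ref{rem:var}.

For the lower bound, take $\bar\mu=\eta$ and
\[
v=\min\Big\{\sqrt{\eta W/8},\;\big(\eta T/(16\rho)\big)^{1/3}\Big\}.
\]
Since $W\ge\sqrt T\ln^2T$, we have $v^2=\Omega(\ln^2T)$, so~\eqref{eq:cond} holds for large $T$. The instance in~\eqref{eq:lb} then has $\Var\le W$ and
\[
\Vio\ge\frac{v}{12\eta}-2=\Omega\big(\min\{T^{1/4}\sqrt W,\;T^{2/3}\}\big).
\]

\end{document}
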